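\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tri}{\triangleq}

\begin{document}

\title{Lossless Block Coding with Generalized Criteria:\\ Exact Constant Terms for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an additive $o(1)$, the least pay-off of a $D$-ary prefix code for $n$ symbols of a non-uniform memoryless source with $m$ letters. The pay-off gives a fixed weight $\alpha\in(0,1)$ to the exponential average of the codeword length with exponent $t\in[0,\infty]$, which is the maximum length for $t=\infty$, and weight $1-\alpha$ to the average length. The existing coding theorem for these criteria leaves a gap of one code digit. The exponent may depend on $n$, and for non-lattice sources the constant term has two transitions. At $t\asymp n^{-1/2}$ the cost of serving both objectives rises from $0$ to the binary entropy of $\alpha$, following the mutual information of a binary-input Gaussian channel. At $t\asymp n^{1/2}$ the cost of integer lengths turns from a constant into a periodic function of $n\log_D m$. The least average length is also found, up to $o(1)$, under every length limit above $n\log_D m$. If $\log_D m$ is irrational, the best code of least possible maximum length has redundancy $O(\log n)$, and at least $\log_D n-O(1)$ for infinitely many $n$.
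\end{abstract}

% =====================================================
\section{Introduction}

Prefix codes for a known source are commonly designed for one pay-off at a time, such as the average codeword length \cite{Cover}, an exponential average of the length \cite{Campbell,Humblet}, or the average length under a limit on the maximum \cite{LH}. Charalambous, Charalambous and Rezaei \cite{CCR} proposed a convex combination of the average length with either the maximum or the exponential average. They found the optimal real-valued lengths, by a merging rule in the first case and through a fixed-point equation in the second. Actual codewords have integer lengths. Coding theorems are omitted in \cite[Remark~2]{CCR}. The one in the extended version \cite{CCR2} rounds every length up, and so locates the optimal integer pay-off in an interval of one code digit.

This paper closes that interval for long blocks from a non-uniform memoryless source. A lower bound is proved for all prefix codes, and a construction meets it up to $o(1)$. The optimal pay-off is the weighted sum of the two separate real-valued optima, plus a bounded term with two parts: 1) the cost of serving both objectives with one code, and 2) the cost of integer lengths. Both parts are computed, and they change form at different scales of the exponent.

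\subsection{Objectives and Related Problems}

Fix an integer $D\ge2$ and write $\log\tri\log_D$. A \emph{code} on a finite set is an integer-valued function $l$ with $\sum_x D^{-l(x)}\le1$; these are the length functions of $D$-ary prefix codes. A \emph{real-valued code} is a real function satisfying the same inequality. For a random variable $R$ define
\[
\M_t[R]\tri\frac1t\log\E D^{tR}\quad(0<t<\infty),\qquad \M_0[R]\tri\E R,\qquad \M_\infty[R]\tri\operatorname{ess\,sup}R .
\]
A superscript indicates the underlying distribution. The quantity $\M_t[R]$ is nondecreasing in $R$ and in $t$, and for bounded $R$ it is continuous in $t\in[0,\infty]$. The entropy is $\HH=\HH_1$, and $\HH_\beta(P)\tri\frac1{1-\beta}\log\sum_xP(x)^\beta$ is the R\'enyi entropy. The binary entropy and binary relative entropy, in base $D$, are $h(\alpha)$ and $d(\alpha\|\kappa)$, with $d(\alpha\|\kappa)\tri\infty$ for $\kappa\ge1$. The fractional part of $y$ is $\langle y\rangle$.

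Throughout, $\alpha\in(0,1)$ is fixed, and $p$ is a fixed positive, non-uniform distribution on $\mathcal X=\{x_1,\dots,x_m\}$. Its $n$-fold product is $p^n$. Define
\[
\iota(x)\tri\log\frac{p(x_1)}{p(x)} .
\]
The source is \emph{irrational} if some $\iota(x)$ is irrational. It is \emph{non-lattice} if the numbers $\iota(x)$ are not all integer multiples of one real number. Non-lattice sources are irrational. Almost every source is irrational, and for $m\ge3$ almost every source is non-lattice.

\begin{problem}\label{p1}
For a positive distribution $P$ on a finite set and $t\in[0,\infty]$, put $\beta\tri1/(1+t)$ and
\begin{align}
\mathbb L_{t,\alpha}(l,P)&\tri\alpha\,\M_t^P[l]+(1-\alpha)\,\E_P[l],\label{payoff}\\
\Delta(P,t)&\tri\min_l\mathbb L_{t,\alpha}(l,P)-\alpha\HH_\beta(P)-(1-\alpha)\HH(P),\label{delta}
\end{align}
where the minimum is over codes. Define $\Delta^\R(P,t)$ in the same way over real-valued codes. Given exponents $t_n\in[0,\infty]$, find $\Delta_n\tri\Delta(p^n,t_n)$ and $\Delta_n^\R\tri\Delta^\R(p^n,t_n)$ up to $o(1)$.
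\end{problem}

The two length pay-offs of \cite{CCR} are \eqref{payoff} with $t=\infty$ and with $t<\infty$. For $P=p^n$ the terms subtracted in \eqref{delta} equal $n(\alpha\HH_\beta(p)+(1-\alpha)\HH(p))$. The rounding argument of \cite{CCR2}, stated there for $t=\infty$, gives $0\le\Delta_n-\Delta_n^\R<1$ for every exponent.

For non-lattice sources the answer is as follows (Theorems~\ref{t2} and~\ref{t3}).
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|l}
\text{exponent}&\Delta_n^\R\text{, up to }o(1)&\Delta_n-\Delta_n^\R\text{, up to }o(1)\\\hline
t_n\sqrt n\to\zeta<\infty&I_\alpha(\zeta\sigma_1\ln D)&\gamma_0\\
n^{-1/2}\ll t_n\ll n^{1/2}&h(\alpha)&(1-\alpha)\gamma_0+\alpha\gamma_{t_n}\\
\sqrt n/t_n\to\zeta\in(0,\infty)&h(\alpha)&(1-\alpha)\gamma_0+\text{a non-constant periodic function of }n\log m\\
t_n\gg n^{1/2}\text{, including }t_n=\infty&h(\alpha)&(1-\alpha)\gamma_0+\min_{L\in\Z}d(\alpha\|m^nD^{-L})
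\end{array}
\]
Here $\sigma_1^2$ is the variance of $\iota$ under $p$, and $I_\alpha(s)$ is the mutual information between $B$ and $sB+N$, for independent $B\sim\mathrm{Bernoulli}(\alpha)$ and $N\sim\mathcal N(0,1)$. The constants are
\begin{equation}\label{gamma}
\gamma_\infty\tri\log\frac{D-1}{\ln D},\qquad
\gamma_t\tri\gamma_\infty+\frac1t\log\frac{1-D^{-t}}{t\ln D},\qquad
\gamma_0\tri\gamma_\infty-\frac12 .
\end{equation}
Theorem~\ref{t2} covers the remaining non-uniform sources as well.

A fixed weight need not reach the end of the trade-off at which the maximum length is as small as possible. That end is included in the second problem.

\begin{problem}\label{p2}
For integers $L>n\log m$, find up to $o(1)$, uniformly in $L$, the limited-length redundancy
\[
\rho_n(L)\tri\min\big\{\E_{p^n}[l]:\ l\text{ a code on }\mathcal X^n,\ \max l\le L\big\}-n\HH(p).
\]
\end{problem}

Precise block asymptotics have been studied for single objectives. Szpankowski \cite{Szp} treated the average redundancy of Shannon and Huffman codes. The distinction between rational and irrational sources, and the Fourier method used here to handle it, are taken from that line of work. Drmota and Szpankowski \cite{DS} obtained the constant $\gamma_\infty$ for the maximum pointwise redundancy, and the rounding rule in Lemma~\ref{l1} is their generalized Shannon code. Non-asymptotic bounds for a single exponential objective appear in \cite{BM,Baer}.

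For limited-length binary codes, Gupta, Prabhakar and Boyd \cite{GPB} solve the real-valued relaxation and obtain codes within one bit of the optimum. Milidi\'u and Laber \cite{ML} bound the loss against the Huffman code for arbitrary sources; at the least feasible limit their bound is linear in the block length. The construction for Problem~\ref{p2} uses their idea of reserving code space for the long codewords. Mixing two distributions, or taking the shorter of two codewords, is a standard device of universal coding. We know of no earlier solution of either problem to within $o(1)$.

% =====================================================
\section{Problem~\ref{p1}: Optimal Rounding and Splitting Rule}

This section reduces Problem~\ref{p1} to an optimization involving probability laws on the circle $\T\tri\R/\Z$. The source need not be memoryless. The notation $X_n\Rightarrow X$ means convergence in law modulo $1$. With this convergence the laws on $\T$ form a compact metrizable space.

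Let $Q\tri P^\beta/\sum_xP(x)^\beta$. For $0<t<\infty$ one has $Q^{1+t}=P\,D^{-t\HH_\beta(P)}$. This gives the familiar identity $\M_t^P[l]=\HH_\beta(P)+\M_t^Q[l+\log Q]$ (cf.~\cite{Campbell,BM}), which is immediate for $t=0$ and $t=\infty$. Hence $\Delta$ and $\Delta^\R$ are the minima of
\begin{equation}\label{excess}
\mathcal E(l)\tri\alpha\,\M_t^Q[l+\log Q]+(1-\alpha)\,\E_P[l+\log P].
\end{equation}
Note that $\max Q\le\max P$, because $\sum_xP(x)^\beta\ge(\max P)^{\beta-1}$.

Call $R$ a \emph{rounding error} for a random variable $X$ if $X+R\in\Z$ almost surely. Additional randomness is allowed in $R$. For $\kappa>0$ define
\begin{align}
\Phi_t(X;\kappa)&\tri\inf\big\{\M_t[R]:\ R\text{ a rounding error for }X,\ \E D^{-R}\le\kappa\big\},\label{Phi}\\
\Psi_t(X,Y)&\tri\inf_{0<\kappa<1}\big\{\alpha\Phi_t(X;\kappa)+(1-\alpha)\Phi_0(Y;1-\kappa)\big\}.\label{Psi}
\end{align}
These depend only on the laws of $X$ and $Y$ modulo $1$, and $\Phi_t$ is nonincreasing in $\kappa$. The first is the cost of rounding within a share $\kappa$ of the Kraft sum. The second splits the Kraft sum between the two objectives. The next lemma solves \eqref{Phi}.

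\begin{lemma}\label{l1}
For every $X$ and $\kappa>0$ there are $c\in\R$ and a rounding error $R^*$ with values in $[c-1,c]$ and $\E D^{-R^*}=\kappa$. Any such $R^*$ attains $\Phi_t(X;\kappa)$ for all $t\in[0,\infty]$, and
\begin{equation}\label{bounds}
-\log\kappa\le\Phi_t(X;\kappa)\le c\le1-\log\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $R_c\tri\lfloor X+c\rfloor-X\in(c-1,c]$ and $K(c)\tri\E D^{-R_c}$. The function $K$ is nonincreasing and right-continuous, with limits $\infty$ and $0$. Choose $c$ with $K(c)\le\kappa\le K(c-)$. Replacing the value $c$ of $R_c$ by $c-1$ changes $K(c)$ to $K(c-)$. Making this replacement with a suitable probability gives $R^*$.

Let $t<\infty$. Put $\varphi(r)=D^{tr}$ if $t>0$ and $\varphi(r)=r$ if $t=0$. The ratio
\[
\frac{\varphi(r)-\varphi(r-1)}{D^{1-r}-D^{-r}}
\]
is a positive multiple of $D^{(1+t)r}$. Let $\lambda$ be its value at $r=c$, and put $\psi(r)=\varphi(r)+\lambda D^{-r}$. Then $\psi(r)-\psi(r-1)$ has the sign of $r-c$. On each coset of $\Z$, therefore, $\psi$ is least at the points in $[c-1,c]$. Thus $\E\psi(R)\ge\E\psi(R^*)$ for every rounding error $R$. If $\E D^{-R}\le\kappa$, this gives $\M_t[R]\ge\M_t[R^*]$. Letting $t\to\infty$ gives the same for $t=\infty$.

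Finally, $c\ge\M_t[R^*]\ge\E R^*\ge-\log\kappa$ by Jensen's inequality, and $\kappa\le D^{1-c}$.
\end{proof}

\begin{remark}[Special Cases]\label{r1}
Let $U$ be uniform on $\T$. Then $R^*$ is uniform on $[c-1,c]$ and $\kappa=D^{\gamma_\infty-c}$, so
\begin{equation}\label{unif}
\Phi_t(U;\kappa)=\gamma_t-\log\kappa .
\end{equation}
If $X$ is uniform on the $k$ points of $(b+\frac1k\Z)/\Z$, then $\Phi_0(X;\cdot)$ is piecewise linear, with vertices
\[
\Big(\frac{(D-1)D^{-c}}{k(D^{1/k}-1)},\ c-\frac{k-1}{2k}\Big),\qquad c\in\tfrac1k\Z-b .
\]
\end{remark}

The function $\Phi_\infty$ can be discontinuous, for example when $X$ is constant. The optimization over $\kappa$ in \eqref{Psi} removes the discontinuity.

\begin{lemma}\label{l2}
Let $t_n\to t$ in $[0,\infty]$, $X_n\Rightarrow X$ and $\kappa>0$.\\
1. If $\kappa_n\to\kappa$, then $\liminf\Phi_{t_n}(X_n;\kappa_n)\ge\Phi_t(X;\kappa)$.\\
2. If $\liminf\kappa_n>\kappa$, then $\limsup\Phi_{t_n}(X_n;\kappa_n)\le\Phi_t(X;\kappa)$.\\
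3. $\Phi_0$ is jointly continuous in the law and $\kappa$, and $\Psi$ is jointly continuous in $t\in[0,\infty]$ and the two laws.
\end{lemma}

\begin{proof}
1. By \eqref{bounds} the optimal errors $R_n^*$ are uniformly bounded. Pass to a subsequence which realizes the lower limit and along which $(X_n\bmod1,R_n^*)$ converges in law. The limit is a pair $(X,R)$ in which $R$ is a rounding error and $\E D^{-R}=\kappa$. If $s<t$, or $s=t=0$, then for large $n$
\[
\M_{t_n}[R_n^*]\ge\M_s[R_n^*]\to\M_s[R].
\]
Let $s\to t$, and use $\M_t[R]\ge\Phi_t(X;\kappa)$.

2. By Skorokhod's representation we may assume $X_n\equiv X+e_n\pmod1$, where $|e_n|\le\frac12$ and $e_n\to0$ almost surely. Choose $\eta_n\downarrow0$ with $\Pr(|e_n|>\eta_n)\to0$. With $R^*$ optimal for $(X,\kappa)$, put
\[
R_n\tri R^*-e_n-\mathbf 1\{|e_n|>\eta_n\}.
\]
This is a rounding error for $X_n$, and $R_n\le R^*+\eta_n$. By bounded convergence $\E D^{-R_n}\to\kappa$, so $R_n$ is feasible for large $n$. Moreover $\M_{t_n}[R_n]\le\M_{t_n}[R^*]+\eta_n\to\Phi_t(X;\kappa)$.

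3. Mixing two rounding errors shows that $\Phi_0(X;\cdot)$ is convex, hence continuous. With parts 1 and 2 this gives joint continuity of $\Phi_0$. Now let also $Y_n\Rightarrow Y$. For $0<\kappa<\kappa'<1$, using the split $\kappa'$ gives
\begin{equation}\label{usc}
\limsup\Psi_{t_n}(X_n,Y_n)\le\alpha\Phi_t(X;\kappa)+(1-\alpha)\Phi_0(Y;1-\kappa').
\end{equation}
Letting $\kappa'\downarrow\kappa$ shows that the infimum of the right side is $\Psi_t(X,Y)$. Conversely, by \eqref{bounds}, nearly optimal splits in \eqref{Psi} stay in a compact subinterval of $(0,1)$. Part 1, applied along convergent subsequences of such splits, gives $\liminf\Psi_{t_n}(X_n,Y_n)\ge\Psi_t(X,Y)$.
\end{proof}

For any positive distribution $Q$ on a finite set, let $X_Q$ be the random variable $-\log Q(\xi)$ with $\xi\sim Q$. Let $X_{Q|A}$ be the same variable conditioned on $\xi\in A$. If $l$ is a code, then $l+\log Q$ is a rounding error for $X_Q$, and $\E_QD^{-(l+\log Q)}$ is the Kraft sum of $l$. The next lemma relates $\Phi_t$ to codes in both directions.

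\begin{lemma}\label{l3}
Let $\max Q\le\varepsilon$.\\
1. Given $\kappa\in(0,1]$, put $\kappa_0=\kappa/(1+D\varepsilon)$. There is a code $l$ with Kraft sum at most $\kappa$ such that $l+\log Q\le1-\log\kappa_0$ and
\[
\M_t^Q[l+\log Q]\le\Phi_t(X_Q;\kappa_0)\quad\text{for all }t\in[0,\infty].
\]
2. If $l$ is a code, $q=Q(A)>0$ and $\sum_{x\in A}D^{-l(x)}\le\kappa$, then
\[
\M_t^Q[l+\log Q]\ge q\,\Phi_t(X_{Q|A};\kappa/q)+(1-q)\log(1-q).
\]
For a real-valued code the same holds with $-\log(\kappa/q)$ in place of $\Phi_t$.
\end{lemma}

\begin{proof}
1. Take $c$ and $R^*$ from Lemma~\ref{l1} for $(X_Q,\kappa_0)$, and let $\pi_0=\Pr(R^*=c-1)$. The set $S=\{x:c-\log Q(x)\in\Z\}$ has probability at least $\pi_0$. Choose $S'\subseteq S$ with $\pi_0\le Q(S')\le\pi_0+\varepsilon$, and put $l=\lfloor c-\log Q\rfloor-\mathbf 1_{S'}$. The law of $l+\log Q$ arises from that of $R^*$ by moving mass at most $\varepsilon$ from $c$ to $c-1$. This does not increase $\M_t$. The Kraft sum is at most $\kappa_0+\varepsilon D^{1-c}\le\kappa$, because $D^{-c}\le\kappa_0$.

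2. Put $R=l+\log Q$. Concavity of the logarithm gives
\[
\M_t[R]\ge q\,\M_t[R\mid A]+(1-q)\,\M_t[R\mid A^c],
\]
and this is clear for $t=0$ and $t=\infty$. The last term is absent if $q=1$. Now $\E[D^{-R}\mid A]\le\kappa/q$ and $\E[D^{-R}\mid A^c]\le1/(1-q)$. Apply \eqref{Phi} on $A$, and the inequality $\M_t[R]\ge-\log\E D^{-R}$ on $A^c$. For a real-valued code apply the latter inequality on both sets.
\end{proof}

The reduction takes two forms. When the exponent is small, it is enough to code for the mixture of $Q$ and $P$. When $Q$ and $P$ are nearly singular, each receives its own share of the Kraft sum.

\begin{theorem}\label{t1}
Let $P_n$ be positive distributions on finite sets with $\max P_n\to0$, and let $t_n\in[0,\infty]$. Let $Q_n$ be the distribution proportional to $P_n^{1/(1+t_n)}$, and put $W_n=\alpha Q_n+(1-\alpha)P_n$.\\
1. If $t_n\to0$, then with $J_n\tri\HH(W_n)-\alpha\HH(Q_n)-(1-\alpha)\HH(P_n)$,
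\[
\Delta^\R(P_n,t_n)=J_n+o(1),\qquad \Delta(P_n,t_n)=J_n+\Phi_0(X_{W_n};1)+o(1).
\]
2. If there are sets $A_n$ with $Q_n(A_n)\to1$ and $P_n(A_n)\to0$, then
\[
\Delta^\R(P_n,t_n)=h(\alpha)+o(1),\qquad \Delta(P_n,t_n)=\Psi_{t_n}(X_{Q_n},X_{P_n})+o(1).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{l3} applies to $P_n$, $Q_n$ and $W_n$ with $\varepsilon=\max P_n\to0$.

1. Replacing $\M_{t_n}$ by the mean in \eqref{excess} gives, for every real-valued code,
\begin{equation}\label{mean}
\mathcal E(l)\ge J_n+\E_{W_n}[l+\log W_n].
\end{equation}
The last term is nonnegative, and it is at least $\Phi_0(X_{W_n};1)$ if $l$ is integer-valued. It vanishes for $l=-\log W_n$. For the code of Lemma~\ref{l3} with distribution $W_n$ and $\kappa=1$, it is at most $\Phi_0(X_{W_n};1)+o(1)$, since $\Phi_0$ is uniformly continuous for $\kappa\in[\frac12,1]$.

It remains to show that \eqref{mean} is tight up to $o(1)$ for these two choices. For large $n$ both satisfy $l+\log W_n\le2$, so $R\tri l+\log Q_n\le r_0\tri2-\log\alpha$. Also $\E_{Q_n}D^{-R}\le1$ and $R^2\le r_0^2+2D^{-R}/\ln^2D$, so $\E_{Q_n}R^2$ is bounded. Taylor's formula and $\ln y\le y-1$ give
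\[
\M_{t_n}^{Q_n}[R]\le\E_{Q_n}R+\tfrac12t_n(\ln D)D^{t_nr_0}\,\E_{Q_n}R^2=\E_{Q_n}R+o(1).
\]

2. By compactness it suffices to treat subsequences along which $t_n\to t$, $X_{Q_n}\Rightarrow X$ and $X_{P_n}\Rightarrow Y$. By Lemma~\ref{l2}, the claim for integer lengths is then $\Delta(P_n,t_n)\to\Psi_t(X,Y)$.

For the upper bound let $0<\kappa<\kappa'<1$. Take $l_1$ from Lemma~\ref{l3} for $(Q_n,\kappa')$, and $l_2$ for $(P_n,1-\kappa')$. Then $l=\min(l_1,l_2)$ is a code. Bound the first term of \eqref{excess} using $l\le l_1$ and the second using $l\le l_2$. By Lemma~\ref{l2}, $\limsup\Delta(P_n,t_n)$ is at most the right side of \eqref{usc}. Hence it is at most $\Psi_t(X,Y)$.

For the lower bound let $l_n$ be an optimal code. Put $\kappa_n=\sum_{x\in A_n}D^{-l_n(x)}$, $q_n=Q_n(A_n)$ and $q_n'=P_n(A_n^c)$. Lemma~\ref{l3} gives
\begin{equation}\label{lower}
\Delta(P_n,t_n)\ge\alpha q_n\Phi_{t_n}\Big(X_{Q_n|A_n};\frac{\kappa_n}{q_n}\Big)+(1-\alpha)q_n'\Phi_0\Big(X_{P_n|A_n^c};\frac{1-\kappa_n}{q_n'}\Big)-o(1).
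\end{equation}
The left side is bounded above, so by \eqref{bounds} the numbers $\kappa_n$ stay away from $0$ and $1$. Since $q_n,q_n'\to1$, the conditioned variables still converge to $X$ and $Y$. Part 1 of Lemma~\ref{l2}, applied along convergent subsequences of $\kappa_n$, gives $\liminf\Delta(P_n,t_n)\ge\Psi_t(X,Y)$.

For real-valued codes, $l=-\log W_n$ satisfies $l+\log Q_n\le-\log\alpha$ and $l+\log P_n\le-\log(1-\alpha)$, so $\Delta^\R\le h(\alpha)$. The real-valued form of \eqref{lower} gives
\[
\Delta^\R\ge\min(q_n,q_n')\big[-\alpha\log\kappa_n-(1-\alpha)\log(1-\kappa_n)\big]-o(1)\ge h(\alpha)-o(1).\qedhere
\]
\end{proof}

% =====================================================
\section{Optimal Block Code Pay-offs}

From now on $P_n=p^n$. This section shows that the two cases of Theorem~\ref{t1} then cover all exponents, and evaluates them.

For $\beta\in[0,1]$ let $p_\beta$ be the distribution proportional to $p(x)^\beta$. Let $\mu_\beta$ and $\sigma_\beta^2$ be the mean and variance of $\iota$ under $p_\beta$. Since $p$ is not uniform, $\sigma_\beta$ is bounded away from $0$, and differentiation gives
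\begin{equation}\label{deriv}
\frac{d\mu_\beta}{d\beta}=-\sigma_\beta^2\ln D .
\end{equation}
Let $U_\beta$ be uniform on the closed subgroup of $\T$ generated by the numbers $\beta\iota(x)$. This subgroup is $\T$ if one of them is irrational, and is finite otherwise. In particular $U_0=0$. The variables $U_\beta$, $N$ and $B$ are taken independent. For a block $(\xi_1,\dots,\xi_n)$ put $T_n\tri\sum_j\iota(\xi_j)$.

\begin{lemma}\label{l4}
Let $\beta_n\to\beta$ in $[0,1]$, and let the block have distribution $p_{\beta_n}^n$.\\
1. The pair $\big(\beta T_n\bmod1,\ (T_n-n\mu_{\beta_n})/\sqrt n\big)$ converges in law to $(U_\beta,\sigma_\beta N)$.\\
2. If $\sqrt n\,|\beta_n-\beta|\to\infty$, then $\beta_nT_n\Rightarrow U$.
\end{lemma}

\begin{proof}
Call $k\in\Z$ resonant if $k\beta\iota(x)\in\Z$ for all $x$. Then $\E e^{2\pi ikU_\beta}$ is $1$ for resonant $k$ and $0$ otherwise. Since $\iota(x_1)=0$, a non-resonant $k$ satisfies
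\begin{equation}\label{nonres}
\Big|\sum_xp_\beta(x)e^{2\pi ik\beta\iota(x)}\Big|<1 .
\end{equation}

1. Consider $\E\exp\big(2\pi ik\beta T_n+iu(T_n-n\mu_{\beta_n})/\sqrt n\big)$ for $u\in\R$. For resonant $k$ it tends to $e^{-u^2\sigma_\beta^2/2}$, by the central limit theorem for bounded triangular arrays. For other $k$ its modulus is the $n$th power of a number tending to the left side of \eqref{nonres}, so it tends to $0$.

2. The modulus of $\E e^{2\pi ik\beta_nT_n}$ is the $n$th power of $|\sum_xp_{\beta_n}(x)e^{2\pi ik\beta_n\iota(x)}|$. For non-resonant $k$ use \eqref{nonres} again. For resonant $k\ne0$, the factor $\beta_n$ in the exponent may be replaced by $\beta_n-\beta$. The modulus of the sum is then $1-(2\pi^2k^2\sigma_\beta^2+o(1))(\beta_n-\beta)^2$, whose $n$th power tends to $0$.
\end{proof}

Put $\beta_n=1/(1+t_n)$. The next theorem assumes that
\begin{equation}\label{regular}
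t_n\to t\in[0,\infty],\qquad \beta\tri\frac1{1+t},\qquad \sqrt n\,|\beta_n-\beta|\to\zeta\in[0,\infty].
\end{equation}
A fixed exponent has $\zeta=0$. The theorem also holds along subsequences of block lengths, and every subsequence has a further one satisfying \eqref{regular}. Define the phases
\[
a_n\tri n\big(\HH(p_{\beta_n})-\beta\mu_{\beta_n}\big),\qquad b_n\tri-n\log p(x_1).
\]

\begin{theorem}\label{t2}
Consider Problem~\ref{p1} for any non-uniform $p$, and assume \eqref{regular}.\\
1. Let $t=0$ and $\zeta<\infty$. Put $s=\zeta\sigma_1\ln D$ and $V=sN+(B-\frac12)s^2$. Then $\Delta_n^\R\to I_\alpha(s)$ and
\[
\Delta_n=I_\alpha(s)+\Phi_0\big(b_n+U_1-\log(1-\alpha+\alpha e^V);\,1\big)+o(1).
\]
2. In all other cases $\Delta_n^\R\to h(\alpha)$ and
\[
\Delta_n=\Psi_t\big(a_n+U_\beta+\zeta\sigma_\beta N,\ b_n+U_1\big)+o(1),
\]
where the first argument is read as $U$ if $\zeta=\infty$.
\end{theorem}

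\begin{proof}
Here $Q_n=p_{\beta_n}^n$, and
\begin{equation}\label{logs}
-\log P_n=b_n+T_n,\qquad -\log Q_n=a_n+\beta T_n+(\beta_n-\beta)(T_n-n\mu_{\beta_n}).
\end{equation}
By compactness and Lemma~\ref{l2} we may assume that $a_n$ and $b_n$ converge modulo $1$.

1. Put $\theta_n=(1-\beta_n)\ln D$, so that $\sqrt n\,\theta_n\sigma_1\to s$. Expanding the cumulant generating function gives
\[
V_n\tri\ln\frac{Q_n}{P_n}=\theta_nT_n-n\ln\E_pe^{\theta_n\iota}=\theta_n(T_n-n\mu_1)-\frac{s^2}2+o(1).
\]
By \eqref{deriv}, $n\theta_n(\mu_{\beta_n}-\mu_1)\to s^2$. Lemma~\ref{l4} shows that $(T_n\bmod1,V_n)$ converges in law to $(U_1,sN-s^2/2)$ under $P_n$, and to $(U_1,sN+s^2/2)$ under $Q_n$. Under $W_n$ it therefore converges to $(U_1,V)$. Now
\[
-\log W_n=b_n+T_n-\log(1-\alpha+\alpha e^{V_n}),\qquad
J_n=h(\alpha)-\E_{W_n}h\Big(\frac{\alpha e^{V_n}}{1-\alpha+\alpha e^{V_n}}\Big).
\]
The last integrand is a bounded continuous function of $V_n$, and $V$ is the log-likelihood ratio of $B$ given $sB+N$. Hence $J_n\to I_\alpha(s)$. Apply part 1 of Theorem~\ref{t1} and the continuity of $\Phi_0$.

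2. Now $\sqrt n(1-\beta_n)\to\infty$. By \eqref{deriv}, the mean of $T_n$ under $Q_n$ exceeds its mean under $P_n$ by an amount much larger than $\sqrt n$. Both variances are $O(n)$. Let $A_n$ be the set where $T_n$ exceeds the midpoint of the two means. Chebyshev's inequality gives $Q_n(A_n)\to1$ and $P_n(A_n)\to0$.

By \eqref{logs} and Lemma~\ref{l4}, $X_{P_n}-b_n\Rightarrow U_1$. If $\zeta<\infty$, then $X_{Q_n}-a_n\Rightarrow U_\beta+\zeta\sigma_\beta N$; the sign of $\beta_n-\beta$ is immaterial because $N$ is symmetric. If $\zeta=\infty$, then $X_{Q_n}\Rightarrow U$. Apply part 2 of Theorem~\ref{t1} and the continuity of $\Psi$.
\end{proof}

For irrational sources these expressions simplify. For $0\le v<\infty$ define
\begin{equation}\label{omega}
g_v(y)\tri\E D^{\langle y+vN\rangle},\qquad
\omega_v(z)\tri\min_{y\in\R}\Big\{\alpha\log g_v(y)+d\big(\alpha\,\big\|\,D^{z-y}g_v(y)\big)\Big\}.
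\end{equation}

\begin{theorem}\label{t3}
Consider Problem~\ref{p1} for an irrational source.\\
1. If $t_n\sqrt n\to\zeta<\infty$, then $\Delta_n\to I_\alpha(\zeta\sigma_1\ln D)+\gamma_0$.\\
2. If the source is non-lattice, $t_n\sqrt n\to\infty$ and $t_n/\sqrt n\to0$, then
\[
\Delta_n=h(\alpha)+(1-\alpha)\gamma_0+\alpha\gamma_{t_n}+o(1).
\]
3. If $\sqrt n/t_n\to\zeta<\infty$, then with $v=\zeta\sigma_0$,
\[
\Delta_n=h(\alpha)+(1-\alpha)\gamma_0+\omega_v\big(n\log m-\tfrac12v^2\ln D\big)+o(1).
\]
Each $\omega_v$ is continuous, $1$-periodic and non-constant. Moreover $\omega_0(z)=\min_{L\in\Z}d(\alpha\|D^{z-L})$, and its range is $[0,d(\alpha\|\kappa^*)]$, where
\[
\kappa^*\tri\frac{D^{\alpha/(1-\alpha)}-1}{D^{\alpha/(1-\alpha)}-1/D}.
\]
\end{theorem}

\begin{proof}
For an irrational source $U_1$ is uniform on $\T$, and it stays uniform when an independent variable is added. Part 1 follows from Theorem~\ref{t2} and \eqref{unif}.

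For part 2 pass to a subsequence satisfying \eqref{regular}. If $\beta>0$, then $U_\beta$ is uniform on $\T$, because the source is non-lattice. If $\beta=0$, then $\zeta=\infty$. In either case both arguments of $\Psi_t$ are uniform. By \eqref{unif} the best split is $\kappa=\alpha$, which gives the formula, since $\gamma_t$ is continuous on $[0,\infty]$.

In part 3 we have $t=\infty$ and $\beta=0$. The expansion $\HH(p_{\beta_n})=\log m-\frac12\beta_n^2\sigma_0^2\ln D+O(\beta_n^3)$ gives $a_n=n\log m-\frac12v^2\ln D+o(1)$. It remains to evaluate $\Psi_\infty(X,U)$ for $X=z+vN$. The largest rounding error not exceeding $c$ is $R_c=c-\langle X+c\rangle$. Hence
\[
\Phi_\infty(X;\kappa)=\inf\{c:K(c)\le\kappa\},\qquad K(c)=D^{-c}g_v(z+c),
\]
and \eqref{unif} gives
\[
\Psi_\infty(X,U)=(1-\alpha)\gamma_0+\inf_{c:\,K(c)<1}\big\{\alpha c-(1-\alpha)\log(1-K(c))\big\}.
\]
Substitute $y=z+c$ and $c=\log g_v(y)-\log K(c)$. The infimum becomes $h(\alpha)+\omega_v(z)$. This proves the formula. Continuity and periodicity of $\omega_v$ follow from those of $\Psi$.

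For $v>0$ the minimum in \eqref{omega} is attained, because $g_v$ is continuous with values in $[1,D]$, and $d(\alpha\|\kappa)\to\infty$ as $\kappa\to0$ or $\kappa\to1$. For $v=0$ the expression being minimized is $\alpha\langle y\rangle+d(\alpha\|D^{z-\lfloor y\rfloor})$, so the minimum is attained at an integer. This gives the stated form of $\omega_0$.

Let $g^*=\min g_v$. Then $\omega_v(z)\ge\alpha\log g^*$, with equality exactly when $z-\log(\alpha/g^*)$ minimizes $g_v$. The function $g_v$ is not constant, since its first Fourier coefficient is $(D-1)e^{-2\pi^2v^2}/(\ln D-2\pi i)\ne0$. So equality holds for some $z$ and fails for others, and $\omega_v$ is not constant.

Finally, $\kappa^*$ solves $d(\alpha\|\kappa)=d(\alpha\|\kappa/D)$. By strict convexity, $d(\alpha\|\kappa)<d(\alpha\|\kappa^*)$ exactly when $\kappa^*/D<\kappa<\kappa^*$. The closure of this interval contains some $D^{z-L}$ for every $z$, and for $z=\log\kappa^*$ the open interval contains none. Thus $\max\omega_0=d(\alpha\|\kappa^*)$. The minimum $0$ is attained at $z=\log\alpha$.
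\end{proof}

Take $t=\infty$, an irrational source and irrational $\log m$. Then $n\log m$ is dense modulo $1$, so the limit points of $\Delta_n-\Delta_n^\R$ fill the interval
\[
\big[(1-\alpha)\gamma_0,\ \ (1-\alpha)\gamma_0+d(\alpha\|\kappa^*)\big].
\]
For such a source, the right endpoint is the best constant that can asymptotically replace the one digit in the coding theorem of \cite{CCR2}.

\begin{remark}
1. \emph{Binary Sources}: For $m=2$ no source is non-lattice. If the source is irrational, the proof of part 2 of Theorem~\ref{t3} still applies to every fixed $t\in(0,\infty)$ for which $\iota(x_2)/(1+t)$ is irrational. Theorem~\ref{t2} describes the other exponents, and windows of width $n^{-1/2}$ around them.\\
2. \emph{The Redundancy Pay-offs}: The other two pay-offs of \cite{CCR} are \eqref{excess} with $P$ in place of $Q$. Their minimum over codes is at least $\alpha\Phi_t(X_P;1)+(1-\alpha)\Phi_0(X_P;1)$, and the single code of Lemma~\ref{l3} serves both terms. For an irrational source, Lemma~\ref{l2} and \eqref{unif} therefore give the value $\alpha\gamma_t+(1-\alpha)\gamma_0+o(1)$, uniformly in $t\in[0,\infty]$. Neither transition occurs for these pay-offs.
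\end{remark}

\subsection{Limited-Length Block Codes}

In Problem~\ref{p2} the share of the Kraft sum left for the typical blocks can be very small. It is controlled by the following case of Baker's lower bound for linear forms in logarithms \cite[Theorem~3.1]{Baker}: if $\log m$ is irrational, there is $C=C(m,D)$ such that
\begin{equation}\label{baker}
|L-n\log m|\ge n^{-C}\qquad\text{for all integers }L\text{ and }n\ge2 .
\end{equation}

\begin{theorem}\label{t4}
Consider Problem~\ref{p2} for any non-uniform $p$. Uniformly over integers $L>n\log m$,
\begin{equation}\label{limited}
\rho_n(L)=\Phi_0\big(b_n+U_1;\ 1-m^nD^{-L}\big)+o(1).
\end{equation}
For an irrational source the right side is $\gamma_0-\log(1-m^nD^{-L})+o(1)$. For every non-uniform $p$, if $\log m$ is irrational, then $\rho_n(\lceil n\log m\rceil)$ is $O(\log n)$, and it is at least $\log n-O(1)$ for infinitely many $n$.
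\end{theorem}

\begin{proof}
Take any integers $L_n>n\log m$ and put $\kappa_n=1-m^nD^{-L_n}$. For $0\le\delta\le1$,
\begin{equation}\label{small}
\delta/2\le1-D^{-\delta}\le\delta\ln D .
\end{equation}
If $\log m$ is rational, then $\kappa_n$ is bounded away from $0$. Otherwise \eqref{baker} and \eqref{small} give $\kappa_n\ge n^{-C}/2$. In both cases $-\log\kappa_n=O(\log n)$.

Adding $1$ to a rounding error shows that $\Phi_0(X;\kappa/D)=\Phi_0(X;\kappa)+1$. So $\Phi_0(X;\kappa)+\log\kappa$ is a continuous function of the law of $X$ and of $\log\kappa$ modulo $1$, and both range over compact spaces. Consequently
\begin{equation}\label{replace}
X_n-b_n\Rightarrow U_1\ \text{ and }\ \kappa_n'/\kappa_n\to1
\quad\text{imply}\quad
\Phi_0(X_n;\kappa_n')=\Phi_0(b_n+U_1;\kappa_n)+o(1).
\end{equation}

For the upper bound take $l$ from Lemma~\ref{l3} for $(P_n,\kappa_n)$. The function $\min(l,L_n)$ has Kraft sum at most $\kappa_n+m^nD^{-L_n}=1$, so it is a feasible code. Its average length is at most that of $l$. Apply \eqref{replace} with $X_n=X_{P_n}$.

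For the lower bound fix $r$ with $\HH(p)<r<\log m$, and let $A$ be the set of blocks of probability at least $D^{-nr}$. Then $|A|\le D^{nr}$, and $q\tri P_n(A)=1-O(1/n)$ by Chebyshev's inequality. In a feasible code each block outside $A$ contributes at least $D^{-L_n}$ to the Kraft sum. Therefore
\[
\sum_{x\in A}D^{-l(x)}\le\kappa_n+|A|D^{-L_n}\le\kappa_n+D^{nr}m^{-n}=\kappa_n(1+o(1)),
\]
because $D^{nr}m^{-n}$ is exponentially small and $-\log\kappa_n=O(\log n)$. Lemma~\ref{l3} gives
\[
\rho_n(L_n)\ge q\,\Phi_0\big(X_{P_n|A};\kappa_n(1+o(1))\big)-o(1).
\]
By \eqref{bounds} this value of $\Phi_0$ is $O(\log n)$, so dropping the factor $q$ changes the bound by $o(1)$. Now \eqref{replace} proves \eqref{limited}. The form for irrational sources follows from \eqref{unif}.

Let $\log m$ be irrational and put $\delta_n=\lceil n\log m\rceil-n\log m$. By \eqref{limited}, \eqref{bounds} and \eqref{small},
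\[
\rho_n(\lceil n\log m\rceil)=-\log\delta_n+O(1).
\]
This is $O(\log n)$ by \eqref{baker}. Infinitely many continued fraction convergents $L/n$ of $\log m$ satisfy $0<L-n\log m<1/n$. For these $n$ one has $\delta_n<1/n$, which proves the last claim.
\end{proof}

\begin{remark}
For $D=2$, an irrational source and a limit too large to bind, \eqref{limited} gives $\gamma_0\approx0.0288$ for the Huffman code. This is smaller than the value $3/2-1/\ln2\approx0.0573$ stated in \cite{Szp}. That $\gamma_0$ is achievable can be checked directly: the lengths $\lfloor c-\log P_n\rfloor$ have Kraft sum tending to $2^{-c}/\ln2$ and redundancy tending to $c-\frac12$. No result of \cite{Szp} is used in the proofs.
\end{remark}

\subsection{Illustrative Example}

Let $D=2$, $\alpha=\frac12$ and $p=(\frac12,\frac13,\frac16)$. The values of $\iota$ are $0$, $\log3-1$ and $\log3$, so the source is non-lattice. Also $\log m$ is irrational, $\kappa^*=\frac23$ and $d(\frac12\|\frac23)=\frac12\log\frac98$. Theorems~\ref{t2} and~\ref{t3} give the following values, in bits.
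\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c}
\text{exponent}&\lim\Delta_n^\R&\text{limit points of }\Delta_n-\Delta_n^\R\\\hline
t_n\ll n^{-1/2}&0&0.029\\
t_n=1&1&0.043\\
1\ll t_n\ll n^{1/2}&1&0.279\\
t_n\gg n^{1/2}&1&[0.014,\ 0.099]
\end{array}
\]
The cost of integer lengths first rises with the exponent and then falls. For a fixed source the exponential pay-off tends to the maximum-length pay-off as $t\to\infty$, as observed in \cite{CCR}. The last two rows show that this limit cannot be interchanged with $n\to\infty$ in the constant term.

At the least feasible length limit the redundancy varies sharply with $n$. The main term of \eqref{limited} is about $1.6$ bits at $n=305$ and about $10$ bits at $n=306$, because $3^{306}$ lies just below $2^{485}$.

% =====================================================
\section{Conclusion and Future Directions}

For non-uniform memoryless sources, a fixed weight $\alpha\in(0,1)$ and nonnegative exponents, the optimal values of the two length pay-offs of \cite{CCR} have been determined up to $o(1)$, for both integer and real-valued lengths. So has the least average length under every limit above $n\log m$. No rate is claimed for the error terms. Theorem~\ref{t1} does not require independence, so an extension to sources with memory needs only the corresponding limit laws and separating sets. Negative exponents, for which $Q_n$ need not have small atoms as $t_n\to-1$, are not treated here.

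\end{document}
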